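# The Exact Minimax Error of Variable Sample-Size Schemes for High-Dimensional Contractive Stochastic Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite stochastic Nash games with gradient variance at most $\nu^2$, in which the gradient-response or best-response map is a Euclidean $\gamma$-contraction. In the best-response case, sampled costs are 1-strongly convex and the contraction comes from a matrix of cross-Lipschitz constants. Errors are worst-case over all dimensions. The lower bounds cover every randomized scheme whose number of queries does not grow with the dimension. (i) Starting within distance $R$ of the equilibrium, no scheme with $K$ iterations and $T$ samples guarantees a mean-squared error below
$$\min_{\gamma^K\le s\le1}\Big[s^2R^2+\frac{(1-s)^2\nu^2}{(1-\gamma)^2T}\Big].$$
Suitably tuned, the variable sample-size schemes of Lei and Shanbhag attain this value with fewer than $T+K$ samples. (ii) Batches growing like $\rho^{-k}$ permit the best asymptotic constant in the oracle complexity if and only if $\rho\ge\gamma$. (iii) No deterministic batch schedule fixed independently of the horizon gives both the optimal rate $\mathcal O(\gamma^{2k})$ and oracle complexity $\mathcal O(1/\epsilon)$, or even $\mathcal O(\epsilon^{-1}\ln(1/\epsilon))$. (iv) For bipartite interactions, including two players, these conclusions persist when players take adaptive local steps between communications.

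## I. Introduction

In a stochastic Nash game, each of $N\ge2$ players minimizes an expected cost that depends on the strategies of the others. Given the rival strategies $x_{-i}$, player $i$ solves
$$\min_{x_i\in\mathbb R^{n_i}}\ f_i(x_i,x_{-i})+r_i(x_i),\qquad f_i(x)\triangleq\mathbb E[\psi_i(x;\xi)],$$
where $r_i$ is convex and may be nonsmooth. A Nash equilibrium (NE) $x^*$ solves all $N$ problems at once. A random profile $x$ is an $\epsilon$-NE if $\mathbb E\|x-x^*\|^2\le\epsilon$.

Lei and Shanbhag [1] proposed a proximal gradient-response scheme (VS-PGR) and a proximal best-response scheme (VS-PBR) that draw about $\rho^{-k}$ samples at iteration $k$. Both analyses rest on a contraction of the underlying deterministic map. If $q$ is the squared contraction factor, their Theorem 2 has three cases. For $\rho<q$, the error decays like $q^k$, but the oracle complexity is $\epsilon^{-(1+\delta)}$ with $\delta>0$. For $\rho>q$, the oracle complexity is $\mathcal O(1/\epsilon)$, but the rate is slower. For $\rho=q$, both bounds lose slightly.

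We ask two questions. *How much can any other scheme gain on contractive games? Is the conflict between the two complexities intrinsic?*

**Prior research.**

(i) *Stochastic Nash games.* Contraction conditions for proximal best responses appear in [3], and inexact stochastic best responses are analyzed in [4]. The extended version [2] of [1] proves that VS-PBR needs $\mathcal O(\ln(1/\epsilon))$ iterations and $\mathcal O(1/\epsilon)$ samples. Order-optimal methods for strongly monotone problems are given in [8].

(ii) *Growing batches.* Geometric batch growth is studied in [5], and efficient growth rates for a given recursion are classified in [6]. The closest result to ours is due to Shehu [7]. For $\gamma$-contractions, he shows that batches growing by the factor $1/\gamma$ give the optimal order $\nu^2/((1-\gamma)^2\epsilon)$. His bounds match up to constants, and his iteration lower bound concerns a restricted class of methods.

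(iii) *Exact complexity.* Exact lower bounds are known for noiseless fixed-point residuals [9] and noiseless strongly convex minimization [10]. With noise, there are exact analyses of particular methods, such as [11]. We know of no earlier exact joint bound in iterations and samples that covers all schemes for stochastic contractions. Our reduction to polynomials follows the approach of Nemirovsky [12]. Its treatment of adaptive queries is a version of the block Krylov reduction of Chewi et al. [13].

(iv) *Local steps.* Games with intermittent communication are studied in [14], [15]. An order-optimal communication bound for deterministic gradient-span methods on saddle problems is proved in [16].

**Contributions.** All results concern the classes of games and schemes defined in Section II, with the dimension unrestricted.

(i) *Prescribed horizon.* Theorem 1 gives the minimax error for $K$ iterations and $T$ samples, exactly up to the rounding of batch sizes. By Corollary 1, twice the deterministic number of iterations already allows the least possible number of samples, again up to rounding.

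(ii) *Geometric batches.* Theorem 2 shows that the three cases of [1] occur for every scheme. It also finds a second threshold, at $\rho=\sqrt q$.

(iii) *Unknown horizon.* Theorem 3 characterizes, by a series test, the sampling overhead needed to maintain the deterministic rate at every iteration.

(iv) *Distributed schemes.* Theorem 4 extends the lower bounds to adaptive local computation when the interactions are bipartite.

**Notation.** Vector norms are Euclidean, and $\|H\|$ is the spectral norm. We write $\nabla_i$ for $\nabla_{x_i}$ and $G\triangleq(\nabla_if_i)_{i=1}^N$. The relation $u_k\sim u_k'$ means $u_k/u_k'\to1$.

## II. Variable Sample-Size Schemes for Contractive Games

### A. Games and schemes

Fix $R,\nu>0$ and $\gamma\in(0,1)$. Fix also a nonnegative $N\times N$ matrix $H$ with zero diagonal whose norm and spectral radius both equal $\gamma$. The two agree, for example, whenever $H$ is symmetric.

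**Assumption 1.**

(a) Each $r_i$ is closed and convex, and its domain $X_i$ contains $0$. Let $X\triangleq\prod_iX_i$.

(b) For $x\in X$, the functions $\psi_i(\cdot,x_{-i};\xi)$ and $f_i(\cdot,x_{-i})$ are differentiable, and the latter is convex.

(c) For $x\in X$, the vector $\nabla_i\psi_i(x;\xi)-\nabla_if_i(x)$ has mean zero and second moment at most $\nu_i^2$, where $\sum_i\nu_i^2\le\nu^2$.

(d) There is an NE $x^*$ with $\|x^*\|\le R$.

We consider two classes of games satisfying Assumption 1. Both contain games of all dimensions.

* **Class GR.** The map $x\mapsto x-G(x)$ is $\gamma$-Lipschitz on $X$.
* **Class BR.** Each $\psi_i(\cdot,x_{-i};\xi)$ is 1-strongly convex, and for $x,x'\in X$,
$$\|\nabla_if_i(x_i,x_{-i})-\nabla_if_i(x_i,x'_{-i})\|\le\sum_jH_{ij}\|x_j-x_j'\|.$$

The NE is unique in either class.

**Remark 1.** Suppose $G$ is $\eta$-strongly monotone and $L$-Lipschitz. Multiplying all costs by $\alpha\in(0,2\eta/L^2)$ gives a game in GR with $\gamma^2=q\triangleq1-2\alpha\eta+\alpha^2L^2$ and noise level $\alpha\nu$. This contraction is what drives [1, Section II].

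Class BR is the setting of [1, Section IV] with unit curvature, so that the matrix $\Gamma$ there is $(\mu I+H)/(1+\mu)$. We additionally require strong convexity of every sampled cost, which the upper bound uses.

A *schedule* is a deterministic sequence of integers $N_k\ge0$ with $N_0\ge1$. Put $T_K\triangleq\sum_{k<K}N_k$. A *scheme* knows the class, the dimensions and the functions $r_i$. At iteration $k=0,\dots,K-1$:

1. It selects at most $m$ strategy profiles, feasible or not, using all earlier observations and its own randomness.
2. A batch of $N_k$ new independent samples of $\xi$ is drawn. As in [1], each sample serves all players.
3. It observes the entire function $\psi_i(\cdot,x_{-i};\xi)$ for every player $i$, every selected profile $x$, and every sample drawn so far.

The scheme then outputs a profile $\hat x$. The number $m$ is arbitrary, but may not depend on the dimension. Momentum, averaging, sample reuse and exact solution of sampled best-response problems are all allowed.

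For a given schedule and either class, define the minimax error
$$\mathcal E_K\triangleq\inf_{\text{schemes}}\ \sup_{\text{games}}\ \mathbb E\|\hat x-x^*\|^2 .$$
Every statement about $\mathcal E_K$ below holds for both classes.

### B. Rate analysis

For $\beta\in[\gamma,1)$, set $\alpha\triangleq(1-\beta)/(1-\gamma)\in(0,1]$ and $\mu\triangleq1/\alpha-1\ge0$. Let $\bar\psi_{i,k}$ be the average of $\psi_i$ over batch $k$. Starting from $x_0=0$, the schemes of [1] are
$$x_{i,k+1}=\operatorname{prox}_{\alpha r_i}\big[x_{i,k}-\alpha\nabla_i\bar\psi_{i,k}(x_k)\big],\tag{VS-PGR}$$
$$x_{i,k+1}=\operatorname*{argmin}_u\Big[\bar\psi_{i,k}(u,x_{-i,k})+r_i(u)+\frac\mu2\|u-x_{i,k}\|^2\Big].\tag{VS-PBR}$$
We write VS($\beta$) for VS-PGR on GR and for VS-PBR on BR.

**Lemma 1.** If all $N_k\ge1$, then VS($\beta$) satisfies
$$\mathbb E\|x_K-x^*\|^2\le\beta^{2K}R^2+\Big(\frac{1-\beta}{1-\gamma}\Big)^2\nu^2\sum_{k<K}\frac{\beta^{2(K-1-k)}}{N_k}.\tag{1}$$

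**Proof.** It suffices to show that
$$\mathbb E\big[\|x_{k+1}-x^*\|^2\mid x_k\big]\le\beta^2\|x_k-x^*\|^2+\alpha^2\nu^2/N_k.\tag{2}$$

For GR, this is the recursion of [1, Lemma 2]. The map $x-\alpha G(x)=(1-\alpha)x+\alpha(x-G(x))$ is $\beta$-Lipschitz, and $x_i^*=\operatorname{prox}_{\alpha r_i}[x_i^*-\alpha\nabla_if_i(x^*)]$. Nonexpansiveness of the prox and Assumption 1(c) give (2).

For BR, the objective in (VS-PBR) is $(1/\alpha)$-strongly convex. Since $-\nabla_if_i(x^*)\in\partial r_i(x_i^*)$, it has the subgradient
$$g_i=\nabla_i\bar\psi_{i,k}(x_i^*,x_{-i,k})-\nabla_if_i(x^*)+\mu(x_i^*-x_{i,k})$$
at $x_i^*$. Hence $\|x_{i,k+1}-x_i^*\|\le\alpha\|g_i\|$. The point $(x_i^*,x_{-i,k})$ is independent of batch $k$. With $e_i\triangleq\|x_{i,k}-x_i^*\|$, we therefore have
$$\mathbb E\big[\|g_i\|^2\mid x_k\big]\le\big(\mu e_i+(He)_i\big)^2+\nu_i^2/N_k .$$
Summing over $i$ and using $\alpha\|\mu I+H\|\le\alpha(\mu+\gamma)=\beta$ gives (2). $\square$

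## III. A Lower Bound for Arbitrary Schemes

### A. Reduction to polynomials

Call $a=(a_0,\dots,a_K)$ a *correlation sequence* if $a_0=1$ and the matrix $(a_{|i-j|})_{i,j=0}^K$ is positive semidefinite. On real polynomials in $t$ of degree at most $K$, it defines a semi-inner product by $\langle t^i,t^j\rangle_a\triangleq a_{|i-j|}$.

Call polynomials $Q_0,\dots,Q_{K-1}$ *admissible* if $\deg Q_k\le K-1-k$, with $Q_k=0$ whenever $N_k=0$. For correlation sequences $a$ and $b$, put
$$Q\triangleq\sum_kQ_k,\qquad P\triangleq1-(1-\gamma t)Q,\qquad \mathcal L_{a,b}\triangleq R^2\|P\|_a^2+\nu^2\sum_{k:\,N_k>0}\frac{\|Q_k\|_b^2}{N_k}.$$

**Proposition 1.** For all correlation sequences $a$ and $b$, we have $\mathcal E_K\ge\inf\mathcal L_{a,b}$, where the infimum is over admissible polynomials.

**Proof.** *Step 1: the games.* Choose $u_0,\dots,u_K\in\mathbb R^{K+1}$ with Gram matrix $(a_{|i-j|})$. The lists $(u_0,\dots,u_{K-1})$ and $(u_1,\dots,u_K)$ have equal Gram matrices, so an orthogonal matrix maps the first to the second. Do the same for $b$ and take the direct sum. With $d\triangleq2K+2$, this gives an orthogonal $d\times d$ matrix $V$ and unit vectors $u,u'$ such that
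$$\|F(V)u\|=\|F\|_a,\qquad\|F(V)u'\|=\|F\|_b\qquad\text{whenever }\deg F\le K.\tag{3}$$

Every player's strategy space is $\mathbb X\triangleq\mathbb R^{d\times M}$ with the Frobenius inner product, and $V$ acts on it by left multiplication. Let $\xi$ be uniform on the unit sphere of $\mathbb R^M$. Fix a unit vector $\xi_0\in\mathbb R^M$ and set
$$z\triangleq R\,u\,\xi_0^{\top},\qquad y(\xi)\triangleq(I-\gamma V)z+\nu\,u'\xi^{\top}.$$
By the Perron–Frobenius theorem, there is a unit vector $v\ge0$ with $Hv=\gamma v$. For an orthogonal map $O$ of $\mathbb X$, define
$$\psi_i(x;\xi)\triangleq\tfrac12\|x_i\|^2-\Big\langle x_i,\ OVO^{\top}\sum_jH_{ij}x_j+v_i\,Oy(\xi)\Big\rangle.\tag{4}$$
Let $r_i$ be the indicator function of the ball of radius $R$ about $0$.

All expected gradients vanish at $x_i^*=v_iOz$, and $\|x^*\|=R$. The gradient noise of player $i$ has mean zero and norm $v_i\nu$. The linear part of $x-G(x)$ is $H\otimes OVO^\top$. Thus the game belongs to both GR and BR.

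Fix a scheme and draw $O$ from the Haar measure. It suffices to bound the error averaged over $O$. Write $T\triangleq T_K$, denote the samples by $\xi_1,\dots,\xi_T$, and let $k(p)$ be the iteration in which $\xi_p$ is drawn. The observations in an iteration are determined by two kinds of vectors:

* $Oy(\xi_p)$, for the samples drawn so far;
* $OVO^\top w$, for at most $mN$ vectors $w$ fixed at the start of the iteration.

*Step 2: revealing $O$ gradually.* Draw $J\triangleq KmN$ independent standard Gaussian matrices $Z_1,\dots,Z_J\in\mathbb X$, independently of the samples. We maintain a subspace $S$, initially $\{0\}$, on which $O$ has been defined.

* To evaluate $Ow$ for $w\notin S$, map the normalized component of $w$ in $S^\perp$ to a uniformly random unit vector of $(OS)^\perp$.
* To evaluate $O^\top w$ for $w\notin OS$, take the next unused $Z_j$. Map its normalized component in $S^\perp$ to the normalized component of $w$ in $(OS)^\perp$.

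In either case, enlarge $S$ accordingly. After the scheme has produced its output, complete $O$ by a uniformly random isometry from $S^\perp$ to $(OS)^\perp$.

Conditional on earlier adaptive evaluations, a Haar map is uniform among the orthogonal maps consistent with them. The procedure therefore produces the correct joint law of $O$, the samples and the observations.

In each iteration, first evaluate all the vectors $O^\top w$. Then evaluate $O$ at the vectors $VO^\top w$ and $y(\xi_p)$. Let $\mathcal Z\subseteq\mathbb R^M$ be the span of the rows of $Z_1,\dots,Z_J$, and define
$$\mathcal J\triangleq\{Y\in\mathbb X:\text{all rows of }Y\text{ lie in }\mathcal Z\},\qquad \mathcal K_k\triangleq\operatorname{span}\{V^jy(\xi_p):0\le j\le k-1-k(p)\}.$$
Then $V\mathcal J=\mathcal J$ and $\mathcal K_k+V\mathcal K_k\subseteq\mathcal K_{k+1}$.

We claim that $S\subseteq\mathcal K_k+\mathcal J$ after $k$ iterations. This holds for $k=0$. Evaluations of $O^\top$ enlarge $S$ only by matrices $Z_j\in\mathcal J$, so they preserve the inclusion, and their results lie in $S$. The subsequent evaluations of $O$ add vectors of $V(\mathcal K_k+\mathcal J)$ and the new vectors $y(\xi_p)$. These all lie in $\mathcal K_{k+1}+\mathcal J$, which proves the claim.

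*Step 3: the unseen part of the equilibrium.* Condition on everything except the final completion of $O$, and let $z^\perp$ be the component of $z$ in $S^\perp$. Then $\hat x$ and $O(z-z^\perp)$ are fixed, while $Oz^\perp$ has mean zero and norm $\|z^\perp\|$. Hence
$$\mathbb E\|\hat x_i-x_i^*\|^2\ge v_i^2\,\mathbb E\|z^\perp\|^2\ge v_i^2\,\mathbb E\operatorname{dist}(z,\mathcal K_K+\mathcal J)^2.\tag{5}$$

*Step 4: estimating the distance.* An element of $\mathcal K_K+\mathcal J$ has the form $\sum_pQ^{(p)}(V)y(\xi_p)+Y$, with $Y\in\mathcal J$ and $\deg Q^{(p)}\le K-1-k(p)$. The sums $Q_k\triangleq\sum_{k(p)=k}Q^{(p)}$ are admissible. Subtracting this element from $z$ leaves
$$R\,P(V)u\,\xi_0^\top-\nu\sum_{p=1}^TQ^{(p)}(V)u'\,\xi_p^\top-Y.\tag{6}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal Z^\perp$, and let $\Sigma$ be the Gram matrix of $\Pi\xi_0,\dots,\Pi\xi_T$. Right multiplication by $\Pi$ annihilates $Y$ and does not increase norms. By (3), the squared norm of (6) is at least
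$$\lambda_{\min}(\Sigma)\Big(R^2\|P\|_a^2+\nu^2\sum_p\|Q^{(p)}\|_b^2\Big)\ge\lambda_{\min}(\Sigma)\,\inf\mathcal L_{a,b}.$$
Here we used $\|Q_k\|_b^2\le N_k\sum_{k(p)=k}\|Q^{(p)}\|_b^2$. Moreover,
$$\lambda_{\min}(\Sigma)\ge1-\Big(\sum_{p\ne p'}\langle\xi_p,\xi_{p'}\rangle^2\Big)^{1/2}-\sum_{p=0}^T\|(I-\Pi)\xi_p\|^2 .$$
Each squared inner product has mean $1/M$. The subspace $\mathcal Z$ is independent of the samples, has a rotation-invariant law, and has dimension at most $dJ$. Therefore
$$\mathbb E\lambda_{\min}(\Sigma)\ge1-(T+1)\big(M^{-1/2}+dJ/M\big).\tag{7}$$
Sum (5) over $i$ and let $M\to\infty$. $\square$

**Remark 2.** By (7), a dimension polynomial in $K,T,m,N$ and $1/\delta$ gives the bound up to a factor $1-\delta$. The games (4) are quadratic, with additive noise and compact strategy sets. Their gradient maps are $(1-\gamma)$-strongly monotone and $(1+\gamma)$-Lipschitz. If all off-diagonal entries of $H$ are equal, they are also aggregative.

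### B. The least favorable correlations

It remains to choose $a$, which describes the equilibrium, and $b$, which describes the noise. We choose them so that $a_{j+1}-\gamma a_j$ is proportional to $b_j$. Let
$$0<\tau\le1,\qquad0\le c\le\tfrac12(1-\gamma)(1+\tau),\tag{8}$$
and define
$$h_j\triangleq\sum_{k<j}\gamma^{j-1-k}\tau^k,\qquad a_j\triangleq\gamma^j+ch_j,\qquad b_j\triangleq\tau^j .$$
Then $a_{j+1}-\gamma a_j=c\,b_j$.

**Lemma 2.** Under (8), $a$ and $b$ are correlation sequences.

**Proof.** The case $\tau=1$ follows by taking limits, so let $\tau<1$. It suffices to show that the two symmetric Fourier series are nonnegative. For $|t|=1$,
$$\sum_{j\in\mathbb Z}b_{|j|}t^j=\frac{1-\tau^2}{|1-\tau t|^2},\qquad \sum_{j\in\mathbb Z}a_{|j|}t^j=\frac{1-\gamma^2}{|1-\gamma t|^2}+2c\operatorname{Re}\frac{t}{(1-\gamma t)(1-\tau t)}.$$
The first is positive. Multiplying the second by $|1-\gamma t|^2|1-\tau t|^2$ and writing $\omega=\operatorname{Re}t$ gives
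$$(1-\gamma^2)(1+\tau^2-2\tau\omega)+2c\big[(1+\gamma\tau)\omega-\gamma-\tau\big].$$
This is affine in $\omega$. Its values at $\omega=1$ and $\omega=-1$ are
$$(1-\gamma^2)(1-\tau)^2+2c(1-\gamma)(1-\tau)\qquad\text{and}\qquad(1+\gamma)(1+\tau)\big[(1-\gamma)(1+\tau)-2c\big].$$
Both are nonnegative by (8). $\square$

**Proposition 2.** For every schedule and all $(\tau,c)$ satisfying (8),
$$\mathcal E_K\ge\frac{(\gamma^K+ch_K)^2}{R^{-2}+c^2W_K/\nu^2},\qquad\text{where }W_K\triangleq\sum_{k<K}N_k\tau^{2k}.\tag{9}$$

**Proof.** Take admissible polynomials and write $Q=\sum_{j<K}q_jt^j$. Then
$$\begin{aligned}\langle P,t^K\rangle_a&=a_K-\sum_jq_j\,(a_{K-j}-\gamma a_{K-1-j})\\&=a_K-c\sum_jq_j\tau^{K-1-j}\\&=a_K-c\sum_k\tau^k\langle Q_k,t^{K-1-k}\rangle_b .\end{aligned}$$
The last equality uses $\deg Q_k\le K-1-k$. Monomials have norm one, so two applications of the Cauchy–Schwarz inequality give
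$$a_K\le\|P\|_a+c\sum_k\tau^k\|Q_k\|_b\le\big(R^{-2}+c^2W_K/\nu^2\big)^{1/2}\mathcal L_{a,b}^{1/2}.$$
Proposition 1 completes the proof. $\square$

## IV. Iteration and Oracle Complexity

### A. A prescribed horizon

For $K\ge1$ and real $T>0$, define
$$\sigma^2\triangleq\frac{\nu^2}{(1-\gamma)^2T},\qquad\Phi(K,T)\triangleq\min_{\gamma^K\le s\le1}\big[s^2R^2+(1-s)^2\sigma^2\big].$$
The minimizer is $s_*=\max\{\gamma^K,\ \sigma^2/(R^2+\sigma^2)\}$.

**Theorem 1 (Minimax error).** The following hold on each of GR and BR.

(i) Every schedule with $T_K\le T$ has $\mathcal E_K\ge\Phi(K,T)$.

(ii) Let $\beta=s_*^{1/K}$ and $N_k=\big\lceil T\beta^{K-1-k}(1-\beta)/(1-s_*)\big\rceil$. Then $T_K<T+K$, and VS($\beta$) satisfies $\mathbb E\|x_K-x^*\|^2\le\Phi(K,T)$.

**Proof.** (i) Put $g=\gamma^K$. Taking $\tau=1$ and $c=\theta(1-\gamma)$ in (9) gives
$$\mathcal E_K\ge\frac{\big(g+\theta(1-g)\big)^2}{R^{-2}+\theta^2\sigma^{-2}}\qquad\text{for all }\theta\in[0,1].$$
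If $g\le\sigma^2/(R^2+\sigma^2)$, take $\theta=1$. The right side is $R^2\sigma^2/(R^2+\sigma^2)=\Phi(K,T)$. Otherwise take $\theta=(1-g)\sigma^2/(gR^2)$, which is less than one. The right side is then $g^2R^2+(1-g)^2\sigma^2=\Phi(K,T)$.

(ii) Before rounding, the batch sizes sum to $T$. Also,
$$\sum_{k<K}\frac{\beta^{2(K-1-k)}}{N_k}\le\frac{1-s_*}{T(1-\beta)}\sum_{k<K}\beta^{K-1-k}=\frac{(1-s_*)^2}{T(1-\beta)^2}.$$
Substituting into (1) gives $s_*^2R^2+(1-s_*)^2\sigma^2$. $\square$

The lower bound also covers batch sizes chosen adaptively within a budget of $T$ samples. Such a scheme can be simulated by drawing all of its samples at iteration $0$.

**Corollary 1.** Let $0<\epsilon<R^2$ and $K_0\triangleq\ln(R^2/\epsilon)/\ln(1/\gamma^2)$.

(i) If $K\le K_0$, no finite number of samples guarantees an $\epsilon$-NE in $K$ iterations.

(ii) If $K>K_0$, the least number that does lies in $[T^*,T^*+K)$, where
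$$T^*=\frac{\nu^2}{(1-\gamma)^2}\times\begin{cases}\dfrac{(1-\gamma^K)^2}{\epsilon-\gamma^{2K}R^2}&\text{if }K_0<K\le2K_0,\\[3mm]\dfrac1\epsilon-\dfrac1{R^2}&\text{if }K\ge2K_0.\end{cases}$$

**Proof.** We have $\Phi(K,T)\le\epsilon$ exactly when some $s\in[\gamma^K,\sqrt\epsilon/R)$ satisfies
$$T\ge\frac{\nu^2}{(1-\gamma)^2}\cdot\frac{(1-s)^2}{\epsilon-s^2R^2}.$$
The interval is empty if $K\le K_0$. Otherwise, the derivative of the right side has the sign of $sR^2-\epsilon$, so the best choice is $s=\max\{\gamma^K,\epsilon/R^2\}$. Now apply Theorem 1. $\square$

### B. Geometric batches

We next consider the schedules used in [1].

**Theorem 2 (The cost of a linear rate).** Let $\rho\in(0,1)$. The following hold on each of GR and BR.

(i) Suppose $\rho\le\gamma$, the schedule satisfies $N_k=N_0\rho^{-k}$ for $k<K$, and $N_0\ge2\nu^2/\big((1-\gamma)(\gamma+\rho)R^2\big)$. Then VS($\gamma$) is exactly minimax:
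$$\mathcal E_K=\gamma^{2K}R^2+\nu^2\sum_{k<K}\frac{\gamma^{2(K-1-k)}}{N_k}.$$

(ii) Suppose only that $N_k\ge1$ and $N_k\sim\bar N\rho^{-k}$ for some $\bar N>0$. If $\rho<\gamma^2$, then $\mathcal E_K=\Theta(\gamma^{2K})$. Otherwise, as $K\to\infty$,
$$\frac{T_K\,\mathcal E_K}{\nu^2}\sim\begin{cases}\dfrac K{1-\gamma^2}&\text{if }\rho=\gamma^2,\\[3mm]\dfrac\rho{(1-\rho)(\rho-\gamma^2)}&\text{if }\gamma^2<\rho\le\gamma,\\[3mm]\dfrac1{(1-\gamma)^2}&\text{if }\gamma\le\rho<1.\end{cases}$$
In every case of (ii), VS($\max\{\gamma,\rho\}$) attains the stated behavior.

**Proof.** (i) The upper bound is (1). For the lower bound, take $\tau=\rho/\gamma$ and $c=\nu^2/(\gamma N_0R^2)$. The hypothesis on $N_0$ gives (8). Since $W_K=N_0\gamma^{1-K}h_K$, the denominator in (9) equals $(\gamma^K+ch_K)/(\gamma^KR^2)$. Hence
$$\mathcal E_K\ge\gamma^KR^2(\gamma^K+ch_K)=\gamma^{2K}R^2+\frac{\nu^2}{N_0}\sum_{k<K}\gamma^{2(K-1-k)}\rho^k .$$

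(ii) If $\rho<\gamma^2$, the bound (1) with $\beta=\gamma$ is $\mathcal O(\gamma^{2K})$, and (9) with $c=0$ gives $\mathcal E_K\ge\gamma^{2K}R^2$.

For the other cases, recall that divergent positive series with equivalent terms have equivalent partial sums. In particular, $T_K\sim\bar N\rho^{1-K}/(1-\rho)$.

Let $\gamma^2\le\rho\le\gamma$, and take $\tau=\rho/\gamma$ and $c=(1-\gamma)/2$. Then $N_k\tau^{2k}\sim\bar N(\tau/\gamma)^k$, so $W_K\to\infty$ and (9) gives $\mathcal E_K\ge(1-o(1))\,\nu^2h_K^2/W_K$.

* If $\rho=\gamma^2$, then $h_K=K\gamma^{K-1}$ and $W_K\sim\bar NK$. Thus $h_K^2/W_K\sim K\gamma^{2K-2}/\bar N$.
* If $\rho>\gamma^2$, then $h_K\sim\tau^K/(\tau-\gamma)$ and $W_K\sim\bar N\gamma(\tau/\gamma)^K/(\tau-\gamma)$. Thus $h_K^2/W_K\sim\rho^K/\big(\bar N(\rho-\gamma^2)\big)$.

In both cases, the right side of (1) with $\beta=\gamma$ is equivalent to $\nu^2$ times the same expression. Multiplying by $T_K$ gives the first two formulas.

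Finally, let $\rho\ge\gamma$. The right side of (1) with $\beta=\rho$ is equivalent to
$$\frac{\nu^2(1-\rho)\rho^{K-1}}{(1-\gamma)^2\bar N}\sim\frac{\nu^2}{(1-\gamma)^2T_K}.$$
The matching lower bound is (9) with $\tau=1$ and $c=1-\gamma$. $\square$

**Remark 3.** Put $q=\gamma^2$. For the schedules in (i), no scheme improves on the recursion of [1, Lemma 2] over GR. Part (ii) shows that the oracle exponent $\ln\rho/\ln q$ of [1, Theorem 2] is unavoidable on GR when $\rho<q$. At $\rho=q$, the true order is $\epsilon^{-1}\ln(1/\epsilon)$.

The identity $\rho(1-\gamma)^2-(1-\rho)(\rho-\gamma^2)=(\rho-\gamma)^2$ shows that the constant $(1-\gamma)^{-2}$ is attained exactly when $\rho\ge\sqrt q$. With geometric batches, linear convergence is thus asymptotically free up to half the deterministic speed, and costs extra samples beyond it.

### C. An unknown horizon

The batches in Theorem 1 depend on the target accuracy. A single schedule serving all accuracies, geometric or not, must lose in rate or in samples. This holds even if the rest of the scheme is tuned to the horizon.

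**Theorem 3 (Maintaining the deterministic rate).** The following hold on each of GR and BR.

(i) If an infinite schedule has $\mathcal E_K=\mathcal O(\gamma^{2K})$, then $\sum_{k\ge1}\gamma^{-2k}/T_k<\infty$.

(ii) Let $\varphi\ge1$ be nondecreasing. A schedule with
$$\mathcal E_K=\mathcal O(\gamma^{2K})\qquad\text{and}\qquad T_K=\mathcal O\big(\varphi(K)\gamma^{-2K}\big)$$
exists if and only if $\sum_k1/\varphi(k)<\infty$.

**Proof.** (i) Choose $C$ with $\mathcal E_K<C\gamma^{2K}$ for all $K$. Apply Proposition 1 with $a=b=(1,0,\dots,0)$, so that both norms are the Euclidean norm of the coefficients. For each $K$, there are admissible polynomials with $\mathcal L_{a,b}\le C\gamma^{2K}$.

Let $p_j$ and $q_j$ be the coefficients of $P$ and $Q$. From $(1-\gamma t)Q=1-P$ we get $q_j=\gamma^j-\sum_{l\le j}\gamma^{j-l}p_l$. Hence
$$|q_j-\gamma^j|\le\frac{\|P\|_a}{\sqrt{1-\gamma^2}}\le C'\gamma^K,\qquad C'\triangleq\frac1R\sqrt{\frac C{1-\gamma^2}}.$$
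Choose $k_0\ge1$ with $C'\gamma^{k_0}\le1/2$. Then $q_{K-k}\ge\gamma^{K-k}/2$ for $k_0\le k\le K$.

Only $Q_0,\dots,Q_{k-1}$ contribute to $q_{K-k}$, and their batch sizes sum to $T_k$. The Cauchy–Schwarz inequality, applied to each coefficient, gives
$$C\gamma^{2K}\ge\nu^2\sum_{k=1}^K\frac{q_{K-k}^2}{T_k}\ge\frac{\nu^2\gamma^{2K}}4\sum_{k=k_0}^K\frac{\gamma^{-2k}}{T_k}.$$
Since $k_0$ does not depend on $K$, the series converges.

(ii) Necessity follows from (i). For sufficiency, take $N_k=\lceil\varphi(k)\gamma^{-2k}\rceil$. Monotonicity of $\varphi$ gives the bound on $T_K$. Inequality (1) with $\beta=\gamma$ gives
$$\mathcal E_K\le\gamma^{2K}\Big(R^2+\nu^2\gamma^{-2}\sum_k1/\varphi(k)\Big).\qquad\square$$

At the deterministic rate, an oracle complexity of $\mathcal O(\epsilon^{-1}\ln(1/\epsilon))$ for all $\epsilon$ is therefore impossible with a single schedule. By contrast, $\mathcal O\big(\epsilon^{-1}\ln(1/\epsilon)(\ln\ln(1/\epsilon))^2\big)$ is attainable.

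## V. Distributed Schemes with Local Steps

When communication is expensive, each player may do a great deal of work between exchanges. In a *scheme with local steps*, each player selects its own $m$ profiles one after another during an iteration. After each selection it observes its own sampled costs there, for all samples drawn so far, including the current batch. All information is pooled at the end of the iteration. Thus $K$ counts communication rounds, and messages are unrestricted.

**Theorem 4.** Suppose the players split into two sets $A$ and $B$ such that $H_{ij}=0$ whenever $i$ and $j$ lie in the same set. This always holds for $N=2$. Then Propositions 1–2, Theorems 1–3 and Corollary 1 remain true for schemes with local steps.

**Proof.** The upper bounds are unaffected, and all lower bounds follow from Proposition 1. We adapt its proof.

Take independent Haar maps $O_A$ and $O_B$. For $i\in A$, replace $OVO^\top$ in (4) by $O_AVO_B^\top$ and $Oy(\xi)$ by $O_Ay(\xi)$. For $i\in B$, exchange the roles of $A$ and $B$. The game still belongs to both classes. Its equilibrium is $x_i^*=v_iO_Az$ on $A$ and $x_i^*=v_iO_Bz$ on $B$.

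Reveal both maps as in Step 2, on subspaces $S_A$ and $S_B$, using one list of Gaussian matrices. A query by a player in $A$ enlarges $S_B$ only by a Gaussian matrix. It enlarges $S_A$ only by vectors of $VS_B$ and by vectors $y(\xi_p)$ already drawn. The symmetric statement holds for $B$.

Within an iteration the two sides do not see each other's observations, so we may simulate either side first. Call that side the leader $L$ and the other the follower $F$. Alternate these roles from one iteration to the next, with $A$ leading in the last one. We claim that at the start of iteration $k$,
$$S_F\subseteq\mathcal K_k+\mathcal J,\qquad S_L\subseteq\mathcal K_{k+1}+\mathcal J .$$
This holds for $k=0$. Every query of the leader preserves both inclusions. The queries of the follower then preserve the second inclusion and leave $S_F\subseteq\mathcal K_{k+2}+\mathcal J$. Exchanging the roles gives the claim for $k+1$.

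Since $A$ leads in iteration $K-1$, we finish with $S_A\subseteq\mathcal K_K+\mathcal J$. Step 3 now gives (5) for every $i\in A$. The opposite order of simulation produces the same joint law of game and output, and gives (5) for every $i\in B$. Step 4 is unchanged. $\square$

## VI. Concluding Remarks

On the two contractive classes, in unrestricted dimension, the schemes of Lei and Shanbhag with a constant parameter and geometric batches are minimax optimal up to rounding. The conflict between the deterministic rate and $\mathcal O(1/\epsilon)$ sampling disappears when the horizon is prescribed. It is unavoidable when one schedule must serve every horizon.

These results do not determine the complexity in a fixed dimension. Nor do they give the exact value for the class of all strongly monotone games with condition number $\kappa>1$. By Remark 2, the lower bounds apply to that class after scaling, with $\gamma=(\kappa-1)/(\kappa+1)$. The upper bounds do not carry over with this $\gamma$, and for large $\kappa$ extrapolation improves on VS-PGR [8].
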